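# Limits of Dynamic Classification with a Misspecified Discriminative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent disease states can be decoded from longitudinal markers by inserting a fitted classifier into a hidden Markov model. Cai et al. (2024) developed this approach for surrogate labels, with theory for a correctly specified classifier. We study how far that requirement can be removed when there are at least three states. The markers are bounded and conditionally independent, and their laws given the state do not change over time.

First, consider smooth classifiers that apply an invertible link to an affine index and minimize a proper loss with nonsingular curvature. Class-weighted multinomial logistic regression, with one weight allowed to be infinite, is the only such classifier that never reverses two states. A reversal makes the Viterbi algorithm misclassify a nonvanishing fraction of visits, however many are made.

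Second, the logistic link does not protect the criterion of Cai et al. Suppose that the chain has a positive initial law and nonzero intensity matrix, the number of training visits is bounded, and the last visit time has a density. For almost every matrix of surrogate error rates, some three-valued marker makes every maximizer of their population criterion reverse two states.

Third, consider progressive chains with overlapping marker laws, distinct marker means and an invertible, consistently estimated error matrix. A pooled logistic fit to corrected labels then has per-visit error $O(1/J)$ over $J$ visits, whether or not the logistic model holds. In general, no rule improves this order, even with the true model known.

## 1 Introduction

Dynamic classification infers a patient's sequence of disease states from markers collected at repeated visits. In Alzheimer's disease and Lewy body dementia, the true state is confirmed only at autopsy, so most training labels are fallible clinical diagnoses. The markers are also numerous and of mixed types, which makes their distribution hard to model.

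Cai et al. (2024) addressed both difficulties by combining a continuous-time hidden Markov model (HMM) for the diagnoses with a discriminative model for the state given the markers. As in hybrid speech recognition (Bourlard and Morgan, 1994), fitted class probabilities divided by prevalences replace the emission densities. They use multinomial logistic regression with time-varying intercepts and establish large sample properties when this model is correct. They also suggest that other classifiers, including probit regression, can be substituted. Their simulations show reliable prediction in a setting where the logistic model fails. It is natural to ask whether these observations extend to a guarantee. The question matters for sequential prediction because the Viterbi algorithm adds scores across visits, so a systematic error in a score accumulates.

The closest results concern two classes. Owen and Roediger (2014) showed that the slope of a binary regression agrees in sign with the difference of the class means. This holds for the logistic link and for other links satisfying a log-concavity condition. Bordignon et al. (2023) studied sums of trained logits for a fixed binary state and gave sufficient conditions for consistent decisions through the class-conditional means of the logit. With more classes, least squares on class indicators can mask a class (Hastie et al., 2009, Section 4.2).

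The logit link has been characterized through choice axioms (Yellott, 1977) and, within certain families, through concavity of the likelihood (Sablica et al., 2026). The logarithmic loss has been characterized through a data processing property (Jiao et al., 2015). These characterizations also need three or more classes, but they do not address misspecified fits. We know of no earlier result that identifies which multiclass fits remain valid for sequential decoding.

We give three results. Theorem 1 identifies all smooth links and proper losses whose affine-index fits never reverse two states. With three or more states only weighted multinomial logistic regression remains, in contrast to the binary case. Theorem 2 shows that the criterion of Cai et al. admits reversals for almost every matrix of surrogate error rates. If the prevalences change over time, it admits them even with exact labels. Theorem 3 shows that a pooled estimator based on the same data decodes a progressive disease at the optimal order without a correct discriminative model. These results do not contradict the theorems of Cai et al., which assume correct specification.

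Section 1.1 gives an explicit example. Section 2 defines the estimators and the prediction rule, Section 3 states the theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

### 1.1 A Motivating Example

Take states $0,1,2$ and a marker that equals the true state with probability $1-\varepsilon$, where $0<\varepsilon\le 0.1$. When it errs, the marker equals $1$ in state $0$ and equals $0$ in states $1$ and $2$. Its means are $\varepsilon$, $1-\varepsilon$ and $2-2\varepsilon$, which increase with the state.

Let the initial law be $(1/2,\,1/2-\delta,\,\delta)$, and let the only transition be $1\to2$, with intensity $1/\delta$. Training subjects are seen at times $0$ and $1$ with exact labels. Fit a multinomial logistic regression with common slopes and separate intercepts at the two times. For small $\delta$, the population slopes satisfy $\beta_1>\beta_2$ (Appendix A). The fitted model therefore treats a high marker value as evidence for state 1 over state 2.

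Now compare a future subject who stays in state 1 with one who stays in state 2. For any number of visits and any choice of intercepts, at least one of them is decoded without error with probability at most $2\varepsilon$. The cause is that states 1 and 2 are prevalent at different times, so each slope is determined mainly by a comparison with state 0.

## 2 Methodology

### 2.1 The Disease Process and the Data

Let $D(t)$ be a continuous-time Markov chain on $\{0,\dots,K\}$, with initial law $\pi$ and intensity matrix $R=(\rho_{kl})$. Its prevalences are $p(t)^\top=\pi^\top e^{tR}$. We take $K\ge2$ unless stated otherwise. A training subject has a visit schedule $T=(m,T_1,\dots,T_m)$, states $D_j=D(T_j)$, markers $X_j$ and labels $Z_j$. We use two conditions.

**(A1)** Every $\pi_k$ is positive. Given the schedule and the chain, all markers and labels are independent. The marker $X_j$ has law $F_{D_j}$, where $F_0,\dots,F_K$ have bounded support in a Euclidean space. For $j<m$, the label $Z_j$ equals $z$ with probability $\Omega_{D_jz}$. The last label is exact, so $Z_m=D_m$.

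**(A2)** The schedule is independent of the chain. For constants $m^*$ and $t^*$, we have $2\le m\le m^*$ and $0=T_1<\dots<T_m\le t^*$. The time $T_m$ has a Lebesgue density.

No form is assumed for $F_k$. We write $\mathbb E_k$ for expectation under $F_k$, $\mu_k=\mathbb E_kX$ for its mean, and $e_k$ for the $k$th unit vector. Vectors in $\mathbb R^K$ are given a zeroth coordinate equal to $0$ unless stated otherwise. The logistic link is
$$s_k(u)=\frac{e^{u_k}}{\sum_{d=0}^K e^{u_d}},\qquad u\in\mathbb R^K .$$
The positive constants $c$ and $C$ may change between lines.

### 2.2 Fitting the Discriminative Component

**Single-visit classifiers.** A classifier consists of a link $\sigma$ and losses $\ell_0,\dots,\ell_K$ on $\mathbb R^K$. We call it *regular* if $\sigma$ is a $C^3$ diffeomorphism onto the open probability simplex, the losses are $C^3$, and for every $u$,
$$\sum_d\sigma_d(u)\nabla\ell_d(u)=0,\qquad H(u):=\sum_d\sigma_d(u)\nabla^2\ell_d(u)\ \text{ is positive definite}.\tag{1}$$
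These are smooth proper composite losses in the sense of Williamson et al. (2016). Convexity is not required.

Let $(D,X)$ have class probabilities $p_k>0$ and conditional laws $F_k$. A *population fit* is a minimizer of $\mathbb E\,\ell_D(u(X))$ over affine maps $u$. Its scores are
$$g_k(x)=\log\{\sigma_k(u(x))/p_k\}.\tag{2}$$

We call a classifier *weighted logistic* if an invertible affine change of $u$ gives $\sigma=s$ and, up to additive constants, one of two forms of loss. The first is
$$\ell_d(u)=\omega_d\Big\{\log\sum_k\omega_ke^{u_k}-u_d\Big\}.\tag{3}$$
The second, for some state $o$, is
$$\ell_o(u)=\sum_{k\ne o}\omega_ke^{u_k-u_o},\qquad \ell_d(u)=\omega_d(u_o-u_d)\quad(d\ne o).\tag{4}$$
All weights are positive. Form (4) is the limit of (3) as $\omega_o\to\infty$, whose binary version appears in Owen (2007) and Fithian and Hastie (2013).

**The criterion of Cai et al.** Let $\theta=(\Upsilon,\alpha,\beta)$, where $\Upsilon$ is a candidate value of $\Upsilon^o=(\pi,R,\Omega)$. The marginal law of the marker at time $t$ is $P_t=\sum_dp_d(t)F_d$. For a scalar marker, the population form of their unpenalized criterion is
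$$\mathbb L(\theta)=\mathbb E\log\sum_{d_{1:m}}\mathrm P_\Upsilon(D_{1:m}=d_{1:m},Z_{1:m}\mid T)\prod_{j=1}^mL_{d_j}(X_j,T_j),\tag{5}$$
where
$$L_k(x,t)=\frac{s_k(\alpha(t)+\beta x)}{\int s_k(\alpha(t)+\beta x')\,P_t(dx')}.$$
The denominator is the quantity that they estimate by kernel smoothing.

The parameter space is $\Theta=\mathcal Y\times\mathcal A\times\mathcal B$. Here $\mathcal Y$ is any compact set containing $\Upsilon^o$, and $\mathcal B$ is any compact neighborhood of $0$. The set $\mathcal A$ is any uniformly bounded class of measurable functions that contains $\alpha^o$, defined by $\alpha_k^o(t)=\log\{p_k(t)/p_0(t)\}$.

**A pooled estimator.** Given $n$ independent training subjects and an estimate $\widehat\Omega$, put $Y_{ij}=\widehat\Omega^{-\top}e_{Z_{ij}}$ for $j<m_i$, and put $Y_{im_i}=e_{Z_{im_i}}$. This is the backward correction for label noise (Natarajan et al., 2013; Patrini et al., 2017). Let $\widehat u$ maximize the concave function
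$$\sum_{i,j}\Big\{Y_{ij}^\top u(X_{ij})-\log\sum_ke^{u_k(X_{ij})}\Big\}\tag{6}$$
over affine maps $u$ that do not depend on time. With $\widehat p$ the average of the $Y_{ij}$, the scores are $\widehat g_k(x)=\log\{s_k(\widehat u(x))/\widehat p_k\}$.

### 2.3 Prediction for a Future Subject

A future subject follows the same chain and marker laws. Only markers are observed, at the times $(j-1)t^*/J$ for $j=1,\dots,J$. Let $\widetilde{\mathrm P}$ be the path law of a fixed working chain with a positive initial law. The Viterbi algorithm returns
$$\widehat D\in\arg\max_{d_{1:J}}\Big[\log\widetilde{\mathrm P}(d_{1:J})+\sum_{j=1}^J\{g_{d_j}(X_j)+c_{j,d_j}\}\Big],\tag{7}$$
where the offsets $c_{j,d}$ do not depend on this subject's markers.

The decoder of Cai et al. has this form with $g_k(x)=\beta_k^\top x$. Its intercepts and prevalences enter the offsets, and the logistic denominator is common to all states. Let $\mathrm{Err}_J=\sum_jI(\widehat D_j\ne D_j)$ be the number of misclassified visits.

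Define the drift
$$\Delta_{kl}=\mathbb E_k\{g_k(X)-g_l(X)\}.$$
We say that the scores *reverse* $k$ and $l$ if $\Delta_{kl}+\Delta_{lk}<0$. This means that the fitted log odds of $k$ against $l$ are lower on average in state $k$ than in state $l$. Bounded offsets cannot repair a reversal.

**Lemma 1.** *Suppose that (A1) holds, that bounded scores reverse $k$ and $l$, and that the offsets are bounded uniformly in $J$. There is $\delta>0$ such that, for all large $J$,*
$$\min_{d\in\{k,l\}}\mathrm P(\mathrm{Err}_J\le\delta J\mid D_1=\dots=D_J=d)\le e^{-\delta J}.$$
*In particular, $\liminf_J\mathbb E(\mathrm{Err}_J)/J>0$.*

## 3 Large Sample Properties

The first theorem determines which regular classifiers avoid reversals.

**Theorem 1.** *Let $K\ge2$, and consider a regular classifier.*

*(a) If it is weighted logistic, then for every law with $\|X\|\le B$, every population fit satisfies*
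$$\Delta_{kl}\ge\frac{\|\mu_k-\mu_l\|^2}{2B^2}\qquad\text{for all }k\ne l.$$

*(b) Otherwise, there is a law of $(D,X)$ whose population fit is unique and reverses two states. It can be chosen with $X\in\{-1,0,1\}$, all cell probabilities positive and the means $\mu_k$ distinct. It can also be chosen arbitrarily close to a law for which the classifier is correctly specified.*

Part (a) follows from the familiar moment-matching property of logistic regression. The main content is part (b). It covers maximum likelihood with any regular link whose log odds are not affine, such as the multinomial probit link. It also covers every regular classifier with bounded losses, since (3) and (4) are unbounded.

One example with bounded losses is the Brier score. Another is the single-visit likelihood of a surrogate label under the logistic link,
$$\ell_d(u)=-\sum_z\Omega_{dz}\log\sum_ks_k(u)\Omega_{kz},$$
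when $\Omega$ is known, invertible and has positive entries. Thus the standard likelihood treatment of label noise already loses the guarantee in (a).

The condition $K\ge2$ is necessary. For $K=1$, take the logistic link with $\ell_0=e^{u/2}$ and $\ell_1=e^{-u/2}$, and write $g=g_1-g_0$. The risk is proportional to $\mathbb E_1e^{-g/2}+\mathbb E_0e^{g/2}$. At a minimizer, the intercept equation makes the two terms equal, and comparison with $g=0$ shows that they are at most one. Jensen's inequality then makes both drifts nonnegative.

The next theorem treats the full longitudinal criterion (5), with the HMM parameters estimated jointly.

**Theorem 2.** *Let $K\ge2$ and $R\ne0$, and fix $\pi$ and a schedule law satisfying (A1) and (A2). There is a closed, Lebesgue-null set $\mathcal N$ of stochastic matrices with the following properties.*

*(a) Let $\Omega\notin\mathcal N$ be invertible. There are laws $F_0,\dots,F_K$ on $\{-1,0,1\}$ with positive probabilities and distinct means, states $k\ne l$, and $\eta>0$ such that, for every $\theta\in\Theta$,*
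$$\mathbb L(\theta)\ge\sup_\Theta\mathbb L-\eta\quad\Longrightarrow\quad(\beta_k-\beta_l)(\mu_k-\mu_l)\le-\eta .$$

*(b) If $\pi^\top R\ne0$, then $\mathcal N$ does not contain the identity matrix.*

The product in (a) equals $\Delta_{kl}+\Delta_{lk}$, so Lemma 1 applies to every maximizer and near maximizer of (5). Part (b) shows that exact labels do not remove the problem when the prevalences change over time.

The last theorem shows that this failure can be avoided. Call the chain *progressive* if its transition graph has no directed cycle. We also use the usual overlap condition for logistic regression (Albert and Anderson, 1984).

**(A3)** The means $\mu_k$ are distinct. The only affine map $u$ such that $u_k=\max_du_d$ holds $F_k$-almost surely for every $k$ is the zero map.

Condition (A3) holds for the marker laws in Section 1.1, Theorem 1(b) and Theorem 2.

**Theorem 3.** *Suppose that (A1)–(A3) hold and that the chain is progressive.*

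*(a) Let $\Omega$ be invertible and $\widehat\Omega$ consistent. Apply (7) with the scores from (6), zero offsets, and a working chain with the true transition graph. There is a constant $C$ such that, with probability tending to one as $n\to\infty$,*
$$\mathbb E(\mathrm{Err}_J/J\mid\text{training data})\le C/J\qquad\text{for all }J.$$

*(b) Suppose that $\rho_{kl}>0$ for some $k\neq l$ such that $F_k$ and $F_l$ are not mutually singular. There is $c>0$ such that every prediction rule, including one that knows the true model, satisfies $\mathbb E(\mathrm{Err}_J/J)\ge c/J$ for all $J\ge3$.*

Part (a) requires no relation between $n$ and $J$. The same proof applies if (6) uses only the last visits, in which case $\Omega$ is not needed.

## 4 Discussion

A correct discriminative model is unnecessary for decoding a progressive disease at the optimal order, but the choice of fit matters. With three or more states, every regular classifier outside the weighted logistic family admits reversals. Within the logistic model, they can arise from time-varying intercepts with common slopes, or from a likelihood treatment of surrogate labels.

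Two practical consequences follow. The drifts are class-conditional means, so they can be estimated from autopsy-confirmed visits before a decoder is used. Also, Theorems 1(a) and 3 apply to any fixed bounded features that meet their conditions. A forest or network trained on separate data can therefore supply the features for (6).

The negative results are worst-case statements. The constructions for Theorems 1(b) and 2 involve small differences in means, so many visits may be needed before Lemma 1 takes effect. The example in Section 1.1 has an accurate marker but relies on a sharp change in prevalence. Theorem 1 concerns affine indices. Theorem 2 concerns the population criterion and does not analyze the iterates of the pseudo-EM algorithm. We have not treated marker laws that vary in time or serial dependence given the states.

## Appendix

We use the following fact twice. If concave functions on a Euclidean space converge pointwise in probability to a function with a unique maximizer, then their maximizers exist with probability tending to one and converge to it in probability (Newey and McFadden, 1994, Theorem 2.7).

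### A Proofs for Sections 1.1 and 2.3

**The example.** After maximizing over the intercepts, the expected log-likelihood is concave in $(\beta_1,\beta_2)$. As $\delta\to0$, it converges pointwise to the sum of the profile log-likelihoods of two balanced binary regressions, $F_1$ against $F_0$ and $F_2$ against $F_0$. For the upper bound, drop the rare state at each time from both the sum and the logistic denominator. For the lower bound, give that state the intercept $\log\delta$. Both binary regressions have unique finite fits, so the slopes converge to the binary slopes.

The first binary regression is saturated and gives $e^{\beta_1}=(1-\varepsilon)^2/\varepsilon^2$. In the second, let $q_x$ be the fitted probability of state 2. The score equations for the functions $x$ and $2-x$ give
$$\varepsilon q_1=2(1-\varepsilon)(1-q_2),\qquad q_0=\varepsilon(1-q_1/2).$$
If $q_1\le1/2$, comparing the odds at $0$ and $1$ gives $e^{\beta_2}\le2/\varepsilon$. If $q_1>1/2$, then $1-q_2\ge\varepsilon/4$, and comparing the odds at $1$ and $2$ gives $e^{\beta_2}\le4/\varepsilon$. Since $4\varepsilon<(1-\varepsilon)^2$, we have $\beta_1>\beta_2$ for small $\delta$.

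In (7), the constant path 1 therefore beats the constant path 2 exactly when the average marker $\bar X$ exceeds some threshold. If the threshold exceeds one, a subject who stays in state 1 is never decoded without error. Otherwise, a subject who stays in state 2 can be decoded without error only if $2-\bar X\ge1$. By Markov's inequality, this has probability at most $2\varepsilon$. ∎

**Proof of Lemma 1.** Write $\Delta_{kl}+\Delta_{lk}=-2\eta$ and $\bar c=J^{-1}\sum_j(c_{j,k}-c_{j,l})$. One of $\Delta_{kl}+\bar c$ and $\Delta_{lk}-\bar c$ is at most $-\eta$. By symmetry, suppose it is the first.

The working probability of the constant path $l$ is bounded below uniformly in $J$. If $\widehat D$ differs from $k$ at no more than $\delta J$ visits, comparison with that path gives
$$\sum_j\{g_k(X_j)-g_l(X_j)\}+J\bar c\ge-C\delta J-C.$$
Given $D_1=\dots=D_J=k$, the left side has mean at most $-\eta J$. For small $\delta$, Hoeffding's inequality gives the first claim. The second follows because each constant path also has true probability bounded below. ∎

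### B Proof of Theorem 1

#### B.1 Weighted logistic classifiers

We use the exponential tilting form of logistic regression; see Qin and Zhang (1997). For loss (3), define the measures
$$dG_k=\frac{e^{u_k(x)}}{p_k\sum_d\omega_de^{u_d(x)}}\sum_d\omega_dp_d\,dF_d .$$
For loss (4), define $dG_k=(p_o/p_k)e^{u_k(x)-u_o(x)}dF_o$.

In either case, the score equations state that each $G_k$ is a probability measure with mean $\mu_k$. Moreover, $\log(dG_k/dG_l)=g_k-g_l$ is affine in $x$, so it has the same mean under $F_k$ and $G_k$. Pinsker's inequality gives
$$\Delta_{kl}=\mathrm{KL}(G_k\,\|\,G_l)\ge\tfrac12\|G_k-G_l\|_1^2\ge\frac{\|\mu_k-\mu_l\|^2}{2B^2}.$$
This proves (a).

#### B.2 Laws with a prescribed fit

Differentiating the identity in (1) gives
$$\sum_d\nabla\ell_d\,\nabla\sigma_d^\top=-H.\tag{8}$$
Below, $x\in\{-1,0,1\}$ and $P$ is a law with positive mass at these three points.

**Lemma 2.** *Let $\nu^*(d,x)=P(x)\sigma_d(a^*+b^*x)$. There is a ball $U$ centered at $(a^*,b^*)$ with the following property. Every law $\nu$ sufficiently close to $\nu^*$ has a unique population fit $a+bx$. This fit is continuous in $\nu$ and is the only stationary point of the risk in $U$.*

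*Proof.* For positive probability vectors $\xi$ and $\zeta$, put
$$\mathcal R(\xi,\zeta)=\sum_d\xi_d\{\ell_d(\sigma^{-1}\zeta)-\ell_d(\sigma^{-1}\xi)\}.$$
Let $y(t)=\sigma^{-1}(\xi+t(\zeta-\xi))$, so that $\xi_d=\sigma_d(y)-t\nabla\sigma_d(y)^\top\dot y$. By (1) and (8),
$$\frac{d}{dt}\mathcal R\big(\xi,\xi+t(\zeta-\xi)\big)=t\,\dot y^\top H(y)\dot y .$$
Thus $\mathcal R$ increases strictly along rays from $\xi$. It is therefore bounded away from zero when $\xi$ lies in a compact set and $\|\zeta-\xi\|$ is bounded away from zero.

Under $\nu^*$, the Hessian of the risk at $(a^*,b^*)$ is positive definite. Choose a closed ball $U$ on which the risk is strictly convex for all $\nu$ near $\nu^*$. Up to a term free of $(a,b)$, the risk equals
$$\sum_x\nu(x)\,\mathcal R\big(\nu(\cdot\mid x),\sigma(a+bx)\big).$$
Since $\sigma^{-1}$ is continuous, this sum is bounded away from zero outside the interior of $U$, uniformly for $\nu$ near $\nu^*$. At $(a^*,b^*)$ it tends to zero as $\nu\to\nu^*$. The global minimum is therefore attained inside $U$. Strict convexity and compactness give the remaining claims. ∎

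For $z\in\mathbb R^K$, put $w(u)=H(u)^{-1}z$. Let $u(x)=a+bx$ and $(r_{-1},r_0,r_1)=(1,-2,1)$, and define
$$\nu(d,x)=P(x)\,\sigma_d(u(x))+r_x\,\nabla\sigma_d(u(x))^\top w(u(x)).\tag{9}$$
For small $z$, this is a positive law with marginal $P$. By (1) and (8),
$$\sum_d\nu(d,x)\nabla\ell_d(u(x))=-r_xz.$$
Since $\sum_xr_x=\sum_xxr_x=0$, the point $(a,b)$ is stationary. By Lemma 2, it is the unique fit whenever $(a,b,z)$ is sufficiently close to any given $(a^*,b^*,0)$.

#### B.3 All other classifiers admit a reversal

Fix $\varepsilon_0>0$. Suppose that no law as in (b) exists within distance $\varepsilon_0$ of a correctly specified law. In the neighborhoods of Lemma 2, a reversal persists under small perturbations, and such a perturbation can make the means distinct. Hence no law (9) with $(a,b,z)$ sufficiently near a point $(a^*,b^*,0)$ has a reversal. We show that the classifier is weighted logistic.

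*Step 1: the log odds have flat level sets.* Put $\phi_{kl}=\log(\sigma_k/\sigma_l)$. Its gradient never vanishes because $\sigma$ is a diffeomorphism. Fix $a$ and a vector $v$ orthogonal to $\nabla\phi_{kl}(a)$, and let $\kappa=v^\top\nabla^2\phi_{kl}(a)v$. Taking $b=\varepsilon v$ in (9) gives
$$\phi_{kl}(u(x))=\phi_{kl}(a)+\tfrac12\varepsilon^2\kappa x^2+o(\varepsilon^2).$$
For fixed small $z$, as $\varepsilon\to0$,
$$F_d(x)\to P(x)+r_x\nabla\log\sigma_d(a)^\top w(a).$$
Consequently,
$$\Delta_{kl}+\Delta_{lk}=\varepsilon^2\kappa\,\nabla\phi_{kl}(a)^\top H(a)^{-1}z+o(\varepsilon^2).$$
If $\kappa\neq0$, choosing $z$ to be a small positive multiple of $-\kappa\nabla\phi_{kl}(a)$ gives a reversal. Hence $\kappa=0$.

Each level set of $\phi_{kl}$ thus has zero second fundamental form. It is connected, because $\sigma$ maps it onto a convex set. Its unit normal is therefore constant, so it lies in a hyperplane. Being open and closed in that hyperplane, it equals the hyperplane. Distinct level sets are disjoint and hence parallel. We conclude that $\phi_{kl}(u)=f_{kl}(n_{kl}^\top u)$ for a fixed vector $n_{kl}$, with $f'_{kl}$ nowhere zero.

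*Step 2: the link is logistic.* Take distinct states $k,l,d$. Differentiating $\phi_{kl}+\phi_{ld}=\phi_{kd}$ gives
$$f'_{kl}\,n_{kl}+f'_{ld}\,n_{ld}=f'_{kd}\,n_{kd}.$$
The vectors $n_{kl}$ and $n_{ld}$ are linearly independent because $\sigma$ is a diffeomorphism. The right side has a fixed direction, so $f'_{kl}(n_{kl}^\top u)/f'_{ld}(n_{ld}^\top u)$ is constant. The two arguments vary independently, so both derivatives are constant. All log odds are therefore affine.

An invertible affine change of $u$ preserves both regularity and the fitted probabilities. We may now assume that $\sigma=s$.

*Step 3: a constraint on the loss.* We now have $\Delta_{kl}+\Delta_{lk}=(b_k-b_l)(\mu_k-\mu_l)$. Fix any $a$ and any $b$ with $b_k=b_l$. For every small $z$, the law (9) must have $\mu_k=\mu_l$. Otherwise a small change in $b$ would give a reversal.

Along $u(x)$, the ratio $s_l/s_k$ is constant. Hence, for $d\in\{k,l\}$,
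$$F_d(x)\propto s_k\,\{P(x)+r_x(w_d-s^\top w)\},$$
with $s$ and $w$ evaluated at $u(x)$. Let $\bar x$ be the common mean at $z=0$, and put $\chi(x)=s_k(w_k-w_l)$. The part of $\mu_k-\mu_l$ that is linear in $z$ must vanish, so
$$\sum_xr_x\chi(x)(x-\bar x)=0.$$
Varying $P$ changes $\bar x$ and leaves $\chi$ unchanged. Thus $\sum_xr_x\chi(x)=\sum_xxr_x\chi(x)=0$, which forces $\chi(-1)=\chi(0)=\chi(1)$.

Any two points with the same value of $u_k-u_l$ occur as $u(0)$ and $u(1)$. Therefore $s_k(w_k-w_l)$ depends only on $s_k/s_l$. By linearity, this holds for every $z$.

*Step 4: solving the constraint.* For $y\in(0,\infty)^{K+1}$, put $|y|=\sum_dy_d$ and evaluate $w$ at $s^{-1}(y/|y|)$. By Step 3, the function $h_{kl}=(w_k-w_l)/|y|$ depends only on $(y_k,y_l)$. It is $C^1$ and homogeneous of degree $-1$.

For a third state $d$, we have $h_{kl}=h_{kd}+h_{dl}$, so $\partial h_{kl}/\partial y_k=\partial h_{kd}/\partial y_k$. This derivative depends on $y_k$ alone and is the same for all $l\neq k$. By homogeneity it equals $-c_k(z)/y_k^2$ for some number $c_k(z)$. Antisymmetry and homogeneity of $h_{kl}$ now give
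$$w_k-w_l=\frac{c_k(z)}{s_k}-\frac{c_l(z)}{s_l}.$$

For the rest of this proof, extend $z$ by $z_0=-\sum_{k\ge1}z_k$, and do the same for a second vector $z'$. Then
$$z'^\top H^{-1}z=\sum_{k=0}^K\frac{z'_k\,c_k(z)}{s_k}.$$
The left side is symmetric in $z$ and $z'$, and the functions $1/s_k$ are linearly independent. Hence $z'_kc_k(z)=z_kc_k(z')$. It follows that $c_k(z)=\lambda_kz_k$ for constants $\lambda_k$, and
$$z^\top H^{-1}z=\sum_{k=0}^K\frac{\lambda_kz_k^2}{s_k}.\tag{10}$$
Positive definiteness requires $\lambda_k/s_k+\lambda_l/s_l>0$ throughout the simplex for all $k\neq l$. Thus every $\lambda_k$ is nonnegative, and at most one is zero.

*Step 5: identifying the loss.* The matrices $H$ of losses (3) and (4) have the respective quadratic forms
$$v\mapsto\min_{t\in\mathbb R}\sum_k\omega_ks_k(v_k-t)^2,\qquad v\mapsto\sum_{k\ne o}\omega_ks_k(v_k-v_o)^2 .$$
Their inverses are given by (10) with $\lambda_k=1/\omega_k$, where $\lambda_o=0$ in the second case. Our classifier therefore has the same $H$ as a weighted logistic classifier.

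Finally, $s$ and its $K$ partial derivatives span $\mathbb R^{K+1}$. Equations (1) and (8) thus determine every $\nabla\ell_d$ from $H$, and the losses agree up to constants. ∎

### C Proof of Theorem 2

Define marker laws by
$$F_d(\pm1)=(v_d\pm\mu_d)/2,\qquad F_d(0)=1-v_d .$$
We take $\mu_0=0$, with $\mu$ near zero and $v$ near $v^*=(2/3,\dots,2/3)$.

Let $V(q)=\operatorname{diag}(q)-qq^\top$. Let $\gamma_j$ be the true conditional law of $D_j$ given $(T,Z_{1:m})$. For a function $f$, write
$$\langle f(p,\gamma)\rangle=\mathbb E\sum_{j=1}^mf\big(p(T_j),\gamma_j\big).$$
Define
$$M_d=\langle p_dV(p)-\gamma_dV(\gamma)\rangle,\qquad M=\sum_dv_dM_d,\qquad N=\sum_dM_d .$$
These symmetric matrices have zero row sums, and we identify them with their blocks indexed by $1,\dots,K$. The matrices $M_d$ and $N$ do not depend on the marker laws.

Since $\mathbb E(\gamma_j\mid T)=p(T_j)$, we have $N=\mathbb E\sum_j\operatorname{Cov}(\gamma_j\mid T)$. The last label is exact, so $N\succeq\mathbb E\,V(p(T_m))\succ0$. Hence $M\succ0$ for $v$ near $v^*$.

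Let $\mathcal N$ be the set of stochastic matrices $\Omega$ for which there are scalars $\lambda_d$ with
$$M_d=\lambda_dN\qquad\text{for all }d.\tag{11}$$
Steps 1–4 prove (a), and Step 5 proves the claims about $\mathcal N$.

*Step 1: expansion of the criterion.* Let $\mathrm{KL}(\Upsilon)$ be the Kullback–Leibler divergence between the laws of $(T,Z_{1:m})$ under $\Upsilon^o$ and $\Upsilon$. Parameters with infinite divergence have $\mathbb L=-\infty$ and can be ignored. Let $Q$ be the conditional law of $D_{1:m}$ given $(T,Z_{1:m})$ under $\Upsilon$, with marginals $Q_j$. Then
$$\mathbb L(\theta)-\mathbb L(\Upsilon^o,\alpha^o,0)=\mathbb E\psi-\mathrm{KL}(\Upsilon),\tag{12}$$
where
$$\psi=\mathbb E\Big[\log\sum_{d_{1:m}}Q(d_{1:m})\prod_jL_{d_j}(X_j,T_j)\,\Big|\,T,D_{1:m},Z_{1:m}\Big].$$
As a function of $(\beta,\mu,v)$, $\psi$ is smooth and vanishes at $\beta=0$. Its derivatives of each order are uniformly bounded, because $m$, $Q$, $\alpha(T_j)$ and $p(T_j)$ range over compact sets.

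At visit $j$, put
$$b_k=\beta_k-s(\alpha(T_j))^\top\beta,\quad \tau=\sum_ks_k(\alpha(T_j))b_k^2,\quad \bar\mu=p(T_j)^\top\mu,\quad\bar v=p(T_j)^\top v.$$
We suppress the index $j$ on these quantities. Up to terms of third order in $(\beta,\mu)$,
$$L_k(x,T_j)=1+b_k(x-\bar\mu)+\tfrac12(b_k^2-\tau)(x^2-\bar v).$$
Expand the product and the logarithm in $\psi$. Second-order terms containing $X_iX_j$ with $i\ne j$ have expectation $O(\|\beta\|^2\|\mu\|^2)$. Writing $b^2$ for the vector of squares, we obtain
$$\psi=\sum_j\Big[(Q_j^\top b)(\mu_{D_j}-\bar\mu)+\tfrac12(Q_j^\top b^2-\tau)(v_{D_j}-\bar v)-\tfrac12(Q_j^\top b)^2v_{D_j}\Big]+O\big((\|\beta\|+\|\mu\|)^3\big).\tag{13}$$

*Step 2: localization.* At $(\mu,v)=(0,v^*)$, the markers are uniform and independent of everything else, and each $L_k(\cdot,t)$ has mean one. The law $Q$ is concentrated on $d_m=D_m$. Jensen's inequality over $X_1,\dots,X_{m-1}$ therefore gives
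$$\mathbb E\psi\le\mathbb E\log L_{D_m}(X_m,T_m).$$
The functions $\log L_k$ are uniformly bounded. Thus, at each fixed time,
$$-\mathbb E\log L_k=\mathbb E(L_k-1-\log L_k)\ge c\,\mathbb E(\log L_k)^2 .$$
Also, $\log L_k-\log L_0$ equals $\beta_kx$ plus a constant, and every $p_k(t)$ is bounded below. Hence $\mathbb E\psi\le-c\|\beta\|^2$ at $(0,v^*)$, uniformly over $\Theta$.

When $\mu=0$, both $\psi$ and its $\beta$-gradient vanish at $\beta=0$, for every $v$. Changing $v^*$ to $v$ therefore changes $\psi$ by at most $C\|v-v^*\|\|\beta\|^2$. Changing $0$ to $\mu$ changes it by at most $C\|\mu\|\|\beta\|$. For $v$ sufficiently near $v^*$, it follows that
$$\mathbb E\psi\le-c\|\beta\|^2+C\|\mu\|\|\beta\|\qquad\text{on }\Theta.\tag{14}$$

Fix such a $v$, and let $\mu=\varepsilon\mu^*$ with $\varepsilon\to0$. Consider any $\theta$ with $\mathbb L(\theta)\ge\sup\mathbb L-\varepsilon^3$. By (12) and (14),
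$$\|\beta\|=O(\varepsilon),\qquad\mathrm{KL}(\Upsilon)=O(\varepsilon^2),$$
uniformly over these $\theta$.

The labels identify $\Upsilon^o$. Indeed, the joint law of $(Z_1,Z_m)$ given $T_m=t$ is the matrix $\Omega^\top\operatorname{diag}(\pi)e^{tR}$. By (A2) and analyticity, it is determined for all $t$. Its value at zero determines $\pi$ and $\Omega$, and invertibility then determines $R$. Compactness of $\mathcal Y$, continuity and Pinsker's inequality now give $\Upsilon\to\Upsilon^o$. By dominated convergence, $\mathbb E\sum_j\|Q_j-\gamma_j\|\to0$.

*Step 3: the fitted slopes.* We may replace $Q_j$ by $\gamma_j$ in the expectation of (13), at a cost of $o(\varepsilon^2)$. Use the identities $\mathbb E(e_{D_j}\mid T,Z_{1:m})=\gamma_j$ and $\mathbb E(\gamma_j\mid T)=p(T_j)$. The term containing $\tau$ has mean zero. For any probability vector $q$, we also have $q^\top b^2-(q^\top b)^2=\beta^\top V(q)\beta$. Therefore
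$$\mathbb E\psi=\beta^\top N\mu-\tfrac12\beta^\top M\beta-\tfrac12\,\mathbb E\sum_j\bar v\,\{p(T_j)^\top b\}^2+o(\varepsilon^2).$$
The third term is nonpositive and vanishes at $\alpha=\alpha^o$. Comparing $\theta$ with $(\Upsilon^o,\alpha^o,M^{-1}N\mu)$ and completing the square gives
$$\beta=\varepsilon M^{-1}N\mu^*+o(\varepsilon),\tag{15}$$
uniformly over the near maximizers.

*Step 4: a reversal.* Since $\Omega\notin\mathcal N$, the vectors $v$ for which $M$ is a multiple of $N$ form a proper subspace. Choose $v$ near $v^*$ outside it. Then $A=M^{-1}N$ is not a scalar matrix.

Suppose that every functional $\mu\mapsto\mu_k-\mu_l$ were a left eigenvector of $A$. The pairs with $l=0$ would make $A$ diagonal, and the remaining pairs would make it scalar. Hence, for some $k\ne l$, the functionals $\mu_k-\mu_l$ and $(A\mu)_k-(A\mu)_l$ are linearly independent.

They have opposite signs on a nonempty open set. Choose $\mu^*$ in this set with $\mu_0^*,\dots,\mu_K^*$ distinct. By (15), $(\beta_k-\beta_l)(\mu_k-\mu_l)\le-c\varepsilon^2$ for small $\varepsilon$. This proves (a) with $\eta=\varepsilon^3$.

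*Step 5: the exceptional set.* Given $T$, the probabilities $\mathrm P(Z_{1:m}=z)$ and $\mathrm P(D_j=d,Z_{1:m}=z)$ are polynomials in $\Omega$ with bounded degrees and coefficients. The coordinates of $\gamma_j$ are their ratios.

Each $M_d$ is therefore continuous on the set of all stochastic matrices, because $\gamma_j$ is bounded and label sequences of vanishing probability contribute vanishing amounts. Near a matrix with positive entries, the denominators are bounded away from zero on a complex neighborhood, uniformly in $T$. Thus $M_d$ is real analytic on the connected set of positive stochastic matrices.

Since $N\ne0$, condition (11) is the vanishing of finitely many $2\times2$ minors formed from entries of $M_d$ and $N$. Hence $\mathcal N$ is closed. If (11) fails at one stochastic matrix, continuity shows that some minor is a nonzero analytic function, and $\mathcal N$ is then null. It remains to find such a matrix.

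The off-diagonal entries of (11) read
$$\langle p_dp_kp_l-\gamma_d\gamma_k\gamma_l\rangle=\lambda_d\langle p_kp_l-\gamma_k\gamma_l\rangle\qquad\text{for all }d\text{ and all }k\ne l.\tag{16}$$

Suppose first that $\pi^\top R\ne0$, and take $\Omega=I$. All terms involving $\gamma$ in (16) vanish. If (16) holds, then $\lambda_d>0$, and $q_d=p_d/\lambda_d$ satisfies $\langle q_dq_kq_l\rangle=\langle q_kq_l\rangle$ whenever $k\ne l$. For three distinct states this gives
$$\langle q_dq_k^2\rangle=\langle q_dq_k\rangle=\langle q_dq_kq_l\rangle=\langle q_dq_l\rangle=\langle q_dq_l^2\rangle .$$
Hence $\langle q_d(q_k-q_l)^2\rangle=0$. Since $q_d>0$, every $p(T_j)$ is almost surely proportional to $\lambda$. In particular, $p(T_m)=p(0)$ almost surely. By (A2) and analyticity, $p(t)$ is constant, which contradicts $\pi^\top R\ne0$. Thus $I\notin\mathcal N$, which proves (b).

Suppose next that $\pi^\top R=0$, so that $p(t)=\pi$. Choose $k\ne l$ with $\rho_{kl}>0$, and a third state $d$. Let $\Omega$ report state $k$ as $l$ and every other state correctly. Then $\gamma_d\gamma_k=0$ at every visit. Equation (16) for the pair $(d,k)$ gives $\lambda_d=\pi_d$. For the pair $(k,l)$, it then gives $\langle\gamma_k\gamma_l\rangle=0$.

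However, all labels equal $l$ with positive probability. On that event, both $(l,l,\dots,l)$ and $(k,l,\dots,l)$ have positive posterior probability, so $\langle\gamma_k\gamma_l\rangle>0$. Thus (11) fails for this $\Omega$. ∎

### D Proof of Theorem 3

*Step 1: the estimated drifts.* We have $\mathbb E(\Omega^{-\top}e_{Z_j}\mid T,D_j,X_j)=e_{D_j}$ for $j<m$. After division by the number of visits, (6) therefore converges pointwise in probability to the expected logistic log-likelihood of a pooled law. This law has conditional distributions $F_k$ and class probabilities $\mathbb E\sum_jp_k(T_j)/\mathbb Em$, to which $\widehat p$ converges.

In a nonzero affine direction $u$, the limiting risk grows with slope $\mathbb E\{\max_ku_k(X)-u_D(X)\}$, which is positive by (A3). That condition also prevents $X$ from lying in a hyperplane. The risk is thus coercive and strictly convex, and $\widehat u$ converges to its unique minimizer.

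By Theorem 1(a), with probability tending to one, the estimated scores are bounded by a fixed constant and all their drifts exceed a fixed positive constant. Condition on such training data. There are fixed $\lambda,\kappa>0$ with
$$\mathbb E_k\exp\{\lambda(\widehat g_l-\widehat g_k)\}\le e^{-\kappa}\qquad(k\ne l).\tag{17}$$

*Step 2: counting paths.* It suffices to treat large $J$. Put $h=t^*/J$. A path of positive probability never returns to a state it has left, so it has at most $K$ jumps. Fix the true path $d$, and let another such path $d'$ differ from it at exactly $i\ge1$ visits.

Every mismatch is within $i$ visits of an end of a constant run of $d$. Otherwise that run would contain a matched visit on each side of the mismatch, and $d'$ would return to a state it had left. Every jump of $d'$ is either a jump of $d$ or adjacent to a mismatch. There are consequently at most $Ci^K$ choices of $d'$.

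By (17) and Markov's inequality,
$$\mathrm P(\widehat D=d'\mid d)\le\{\widetilde{\mathrm P}(d')/\widetilde{\mathrm P}(d)\}^{\lambda}e^{-\kappa i}.\tag{18}$$
The path $d$ requires at most $K$ transitions in total, so $\widetilde{\mathrm P}(d)\ge ch^K$. Let $i_0=\lceil C_0\log J\rceil$ with $C_0$ large. Summing (18) shows that values $i>i_0$ contribute at most one to $\mathbb E(\mathrm{Err}_J\mid d)$. In particular, this expectation never exceeds $i_0+1$.

*Step 3: removing the logarithm.* Call $d$ typical if each of its runs is longer than $i_0$ and each of its jumps is an edge of the transition graph. If a typical path has $r$ jumps, then $\widetilde{\mathrm P}(d)\ge ch^r$.

A path $d'$ with $i\le i_0$ mismatches visits every state of a typical $d$. It has at least $r$ jumps, so $\widetilde{\mathrm P}(d')\le Ch^r$. The ratio in (18) is then bounded, and
$$\mathbb E(\mathrm{Err}_J\mid d)\le1+C\sum_{i\ge1}i^{K+1}e^{-\kappa i}\le C .$$

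If $d$ is not typical, the chain jumps within time $(i_0+2)h$ of $0$, of $t^*$, or of another jump. This event has probability at most $Ci_0h$. Therefore $\mathbb E(\mathrm{Err}_J)\le C+Ci_0^2/J\le C$, which proves (a).

*Step 4: the lower bound.* Fix $1<j<J$ and reveal all states except $D_j$. Among the markers, only $X_j$ remains informative about $D_j$. The two events
$$(D_{j-1},D_j,D_{j+1})=(k,k,l),\qquad (D_{j-1},D_j,D_{j+1})=(k,l,l)$$
each have probability at least $ch$. By the Markov property, the other states have the same conditional law under both events. Every rule therefore satisfies
$$\mathrm P(\widehat D_j\ne D_j)\ge ch\int\min(dF_k,dF_l).$$
The integral is positive. Summing over the $J-2$ interior visits proves (b). ∎
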